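# Bias-free two-layer ReLU networks on Gaussian mixtures: How complex poles set the width exponent of the squared error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer ReLU networks without biases are a standard model for learning Gaussian mixtures, and their weights are often assumed to end up in the span of the cluster means. We ask how small their mean-squared test error can be made with $K$ neurons. For any fixed finite mixture with identity covariances, apart from a degenerate case solved by two neurons, we prove that in dimension $D\ge K$ the optimal error exceeds its infinite-size limit by $K^{-\alpha+o(1)}$, and that approaching this limit requires pure-noise directions, which stand in for the missing bias. The exponent is $\alpha=\min(1,4\vartheta_*/\pi)$, where $\vartheta_*$ is the smallest angle of a complex pole of the limiting predictor along a ray. The lower bound allows arbitrary weights, and online SGD attains the exponent on time average with $O(D)$ samples, from a random initialisation that has order-one overlap with the means. The XOR mixture has $\alpha=1$ at every signal-to-noise ratio, whereas the three-cluster mixture has a transition at $\mathsf{snr}=\sqrt{2\log\cosh\pi}\approx2.214$, beyond which $\alpha$ decreases to zero.

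## 1 Introduction

Refinetti et al. (2021) showed that a two-layer neural network (2LNN) with a few ReLU neurons, trained on the square loss, classifies high-dimensional Gaussian mixtures on which kernels fail. Their networks have no biases, and three observations support their picture of the long-time behaviour:

- The weights can be restricted to the span of the means (their App. B.3).
- Extra neurons help convergence but not the final performance (their Sec. 2.4).
- Adding a bias changes little (their App. E).

For the classification error on the XOR mixture this picture is exact, since four neurons implement the Bayes rule. For the loss that is being minimised there is a difficulty. A bias-free ReLU network is positively homogeneous, while the conditional mean of the label is bounded. No number of neurons in the span of the means can close this gap.

There is a way out in high dimensions. The norm of the noise is almost constant, so the noise coordinates can supply the scale that the network lacks. This leads to our question: **how efficiently can a 2LNN turn noise into a bias, and what does over-parametrisation then gain?**

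### 1.1 Main contributions

We consider fixed finite mixtures with identity covariances, excluding those whose limiting predictor is linear.

(i) We determine the optimal excess squared error, including the weight-decay penalty, at width $K$, dimension $D$ and weight decay $\kappa\le1$. Up to an arbitrarily small change of $\alpha$, it is of order
$$K^{-\alpha}+\kappa^{2\alpha/(1+\alpha)}+D^{-1}.$$
The exponent $\alpha\in(0,1]$ is read off from the complex poles of an explicit ratio of exponential sums (Theorem 1).

(ii) We show that excess error $\epsilon$ requires of order at least $1/\epsilon$ independent noise directions. Networks confined to the span of the means therefore have an error floor at every width.

(iii) We show that training both layers without weight decay attains the width exponent, from a random first layer that overlaps with the means. This holds for the time-averaged error of online SGD with $O(D)$ samples, and for the final error of gradient flow (Theorem 2).

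### 1.2 An illustrative example

Take the three-cluster mixture of Refinetti et al. (2021, App. E), with unit noise. Half of the inputs have label $+1$ and mean $0$. The others have label $-1$ and first mean coordinate $\pm\mu$, so that $\mathsf{snr}=\mu$. If $z$ is the first coordinate, then
$$\mathbb E[y\mid x]=\frac{1-e^{-\mu^2/2}\cosh\mu z}{1+e^{-\mu^2/2}\cosh\mu z}.\tag{1}$$
This is an analytic function of one variable. With biases, $K$ neurons approximate it with squared error $O(K^{-4}\log^2K)$. Without biases, and with $D\ge K$, the optimal squared error is $K^{-\alpha+o(1)}$, where
$$\alpha=\min\left\{1,\ \frac4\pi\arctan\frac{\pi}{\operatorname{arccosh}(e^{\mu^2/2})}\right\}.\tag{2}$$

| $\mathsf{snr}$ | $\le2.213$ | $3$ | $4$ | $\sqrt{20}$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $1$ | $0.69$ | $0.44$ | $0.36$ | $0.08$ | $\sim8/\mathsf{snr}^2$ |

The value $\sqrt{20}$ is the one in the low-snr experiment of Refinetti et al. Cleaner data give a worse exponent, and the transition occurs when a pole of (1) crosses the line $\arg z=\pi/4$.

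### 1.3 Further related work

**2LNN on mixtures.** Ben Arous et al. (2022) proved scaling limits for SGD on the XOR mixture at fixed width. Frei et al. (2023) and Glasgow (2024) proved classification guarantees for XOR-type data. These works do not determine the optimal loss as a function of the width.

**Bias-free networks and alignment.** A bias-free 2LNN is a linear function plus an even homogeneous one (Basri et al., 2019; Zhang et al., 2025). Mousavi-Hosseini et al. (2023) proved that sufficient weight decay aligns the first layer with the relevant subspace. Hajjar & Chizat (2022) reduced the dynamics of wide bias-free networks to a low-dimensional equation, and observed alignment numerically for a homogeneous target. That irrelevant coordinates smooth the activation is familiar from Abbe et al. (2022). We quantify how much this smoothing can achieve at finite width.

**Approximation rates and scaling laws.** Rates for 2LNN with biases go back to Barron (1993) and Bach (2017), and Siegel & Xu (2024) give sharp worst-case rates over variation balls. Solvable scaling laws usually inherit their exponent from a power law assumed in the data or the teacher (Worschech & Rosenow, 2024; Ren et al., 2025; Girardin et al., 2026). Here the bounds match in the exponent for each individual mixture, and the data contain no power law. We know of no earlier result of this kind. Zeros of partition functions in the sense of Yang & Lee (1952) were recently used by Paul (2026) for a different purpose, to study transitions in diffusion models.

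**Tools.** The lower bound uses the variant of Schur's product theorem that Vybíral (2020) introduced to treat quadrature with signed weights. It also uses the two-constants theorem, which governs the stability of analytic continuation (see Trefethen, 2020). The upper bound combines Mellin inversion of the Laplace transform (McWhirter & Pike, 1978), the Radon representation of ReLU networks (Ongie et al., 2020) and Maurey's sampling argument (see Barron, 1993). The analysis of SGD is a regret bound against a reference network, in the spirit of Ji & Telgarsky (2020).

## 2 A scaling law for GM classification

### 2.1 Setup

Fix a Gaussian mixture (GM) with finitely many clusters. They have probabilities $\mathcal P_j>0$, labels $y_j=\pm1$ and means $\mu_j$ that span $\mathbb R^r$, with $r\ge1$. An input from cluster $j$ is $x=(z,\xi)\in\mathbb R^D$, where $z\sim\mathcal N(\mu_j,I_r)$ and $\xi\sim\mathcal N(0,I_d)$ are independent and $d=D-r\ge1$. The network and its prediction mean-squared error are
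$$\phi_\theta(x)=\sum_{k=1}^Kv_k\,(w_k\cdot x)_+,\qquad \mathsf{pmse}(\theta)=\mathbb E\,(y-\phi_\theta(x))^2,\qquad\theta=(v,W).$$
Constants $c,C>0$ may depend on the mixture and on the exponent $\beta$ below. They never depend on $K$, $D$, $\kappa$ or $\theta$.

**The limiting predictor.** Since $a_+=(a+|a|)/2$, the conditional mean $\bar\phi(z)=\mathbb E[\phi_\theta\mid z]$ is a linear function plus an even function. Such functions form a closed subspace of $L^2$. Let $f_\infty(z)=\ell\cdot z+h(z)$, with $h$ even, be the projection of $y$ on this subspace, and let $\mathsf{pmse}_\infty$ be its error. Conditioning $y-\ell\cdot z$ on the pair $\{z,-z\}$ gives $h=Y/Z$, where
$$Z(z)=\sum_jc_j\cosh(\mu_j\cdot z),\qquad Y(z)=\sum_jc_j\big[y_j\cosh(\mu_j\cdot z)-(\ell\cdot z)\sinh(\mu_j\cdot z)\big]\tag{3}$$
and $c_j=\mathcal P_je^{-|\mu_j|^2/2}$. Up to a Gaussian factor, $Z$ is the symmetrised density of $z$. If $(x,y)$ and $(-x,y)$ have the same law, then $\ell=0$, $h=\mathbb E[y\mid z]$, and $\mathsf{pmse}_\infty$ is the Bayes error.

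By orthogonality, the excess error is
$$\mathcal E(\theta)\equiv\mathsf{pmse}(\theta)-\mathsf{pmse}_\infty=\mathbb E\,(\phi_\theta-f_\infty)^2=\mathbb E\,(\bar\phi-f_\infty)^2+\mathbb E\operatorname{Var}(\phi_\theta\mid z).\tag{4}$$
If $h\equiv0$, two neurons represent $f_\infty$ exactly. We exclude this case.

**The exponent.** For each real $z$, the function $\rho\mapsto h(\rho z)$ is meromorphic on $\mathbb C$. Let $\vartheta_*$ be the largest angle in $[0,\pi/2]$ such that none of these functions has a pole with $|\arg\rho|<\vartheta_*$. It is always positive (App. C.1). We set
$$\alpha=\min(1,\,4\vartheta_*/\pi).$$

### 2.2 Theory for the optimal error

Write
$$\mathcal E_*(K,D,\kappa)=\inf_\theta\big[\mathcal E(\theta)+\kappa|\theta|^2\big],\qquad\Lambda_\beta=K^{-\beta}+\kappa^{2\beta/(1+\beta)}+D^{-1}.$$

**Theorem 1.** *Assume $h\not\equiv0$. For all $K\ge1$, $D>r$ and $\kappa\in[0,1]$,*
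$$\mathcal E_*\le C\Lambda_\beta\quad\text{if }0<\beta<\alpha,\qquad\qquad\mathcal E_*\ge c\Lambda_\beta\quad\text{if }\alpha<\beta<1\text{ or }\beta=1.$$
*In particular, $\inf_\theta\mathcal E(\theta)=K^{-\alpha+o(1)}$ as $K\to\infty$ with $D\ge K$. Moreover, if the noise components of $w_1,\dots,w_K$ span $m$ dimensions, then $\mathcal E(\theta)\ge c/(1+m)$.*

The term $1/D$ means that appending pure noise to the inputs improves the best wide network. The case $m=0$ is the error floor for weights in the span of the means.

### 2.3 The performance of trained networks

**Training.** Online SGD draws a fresh sample at each step. With $\Delta=\phi_\theta(x)-y$, it updates both layers simultaneously:
$$v_k\leftarrow v_k-\frac\eta D\,\Delta\,(w_k\cdot x)_+,\qquad w_k\leftarrow w_k-\frac\eta D\,\Delta\,v_k\mathbf 1_{\{w_k\cdot x>0\}}\,x.\tag{5}$$
This is the algorithm of Refinetti et al. at $\kappa=0$, with their factor $1/\sqrt D$ absorbed into $w_k$. They start their equations of motion from non-zero overlaps with the means, and so do we. Let $W^\circ$ have rows
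$$w_k^\circ=(\cos\omega_k\;u_k,\ \sin\omega_k\;n_k).\tag{6}$$
Here $u_k$ is uniform on the sphere $S^{r-1}$, $\omega_k$ is uniform on $(-\pi/2,\pi/2)$, and $n_k\sim\mathcal N(0,I_d/d)$, all independent. This law depends on the mixture only through the span of the means.

**Theorem 2.** *Assume $h\not\equiv0$ and fix $0<\beta<\alpha$.*

*(a) Fix $\eta,t>0$ and $\delta_0\in(0,1)$. Run (5) for $N=\lceil tD\rceil$ steps from $v=0$ and a first layer $W^{(0)}$ with $\|W^{(0)}-W^\circ\|_F\le1$, both matrices being independent of the samples. For every $K$ and all $D\ge D_0(K)$, with probability at least $1-\delta_0$,*
$$\frac1N\sum_{i<N}\mathcal E(\theta^{(i)})\le CK^{-\beta}.$$
*Here $C$ and $D_0$ may also depend on $\eta$, $t$ and $\delta_0$.*

*(b) For all $K$ and $D>r$, the gradient flow $\dot\theta=-\frac12\nabla\mathsf{pmse}$ started at $(0,W^\circ)$ satisfies $\mathbb E\,\mathcal E(\theta(T))\le C(K^{-\beta}+D^{-1})$ at all times $T\ge1$.*

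By Theorem 1, no initialisation, training time or algorithm gives an exponent larger than $\alpha$. The tolerance in (a) allows the span of the means to be estimated by PCA from $O(KD)$ unlabelled inputs, when $r$ is known (App. D). At fixed width, the whole procedure then uses $O(D)$ samples.

## 3 Noise directions as a substitute for the bias

**Why does the width act as a regulariser?** Write $w_k=(a_k,\tau_ke_k)$ with $|e_k|=1$ and $\tau_k\ge0$. Collapse all noise directions onto one scalar $b$, and define
$$F(z,b)=\frac14\sum_kv_k\big(|a_k\cdot z+\tau_kb|+|a_k\cdot z-\tau_kb|\big).$$
Let $\zeta$ be a standard Gaussian, with density $\varphi$. Then $G(z)=\mathbb E\,F(z,\zeta)$ is the even part of $\bar\phi$. The collapsed network has a bias, but this bias is random. Using different directions $e_k$ averages out the randomness, though by a factor of at most $K$.

**Lemma 3.** *For every network and every $z$, $\operatorname{Var}F(z,\zeta)\le K\operatorname{Var}(\phi_\theta\mid z)$.*

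In view of (4), the width thus imposes a ridge penalty of strength $1/K$ on $F$, even if the weights are unconstrained.

**Where does the angle $\pi/4$ come from?** By homogeneity, for a unit vector $u$ and $\rho>0$,
$$G(\rho u)=\rho^2\int F(u,b)\,\varphi(\rho b)\,db.\tag{7}$$
The right-hand side is holomorphic for $|\arg\rho|<\pi/4$. If $h$ has a pole in this sector, $G$ can be close to $h$ on the real axis only by being large near the edge of the sector. Lemma 3 limits this growth. Appendix B turns the argument into the following bounds.

**Proposition 4.** *Assume $h\not\equiv0$. Let $\mathcal E=\mathcal E(\theta)$, let $B=\sum_k|v_k||w_k|$, and let $m$ be as in Theorem 1.*

*(a) $\mathcal E\ge c/(1+m)$.*

*(b) If $\alpha<\beta<1$, then $\mathcal E^{1-\beta}\min(1+K\mathcal E,\,1+B^2)^\beta\ge c$.*

**Matching the bound.** Averaging over a random bias is a convolution in the logarithm of the scale. It damps frequency $\nu$ by about $e^{-\pi|\nu|/4}$, while the spectrum of the target decays roughly as $e^{-\vartheta_*|\nu|}$. A regularised deconvolution, carried out in Appendix C, gives the following result.

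**Proposition 5.** *Let $0<\beta<\alpha$. There is a constant $d_0$ such that, for $d\ge d_0$, $K\ge1$ and $\varepsilon\in(0,1]$, there are weights $v_k^*$ depending only on $(u_k,\omega_k)$ with*
$$\mathbb E\,\mathcal E(v^*,W^\circ)\le C\Big(\varepsilon^2+\frac1D+\frac{\varepsilon^{2-2/\beta}}K\Big),\qquad\mathbb E\,|v^*|^2\le C\,\frac{\varepsilon^{2-2/\beta}}K.$$

**Proof of Theorem 1.** We have $|\theta|^2\ge2B$, and equality can be arranged without changing $\phi_\theta$ by rescaling the neurons.

For the upper bound, take $\theta=0$ if $d<d_0$. Otherwise apply Proposition 5 with $\varepsilon^2=\max(K^{-\beta},\kappa^{2\beta/(1+\beta)})$. Then $\varepsilon^{-2/\beta}\le K$, so $\mathbb E\,\mathcal E\le C(\varepsilon^2+1/D)$. Since $\mathbb E\|W^\circ\|_F^2=K$, Cauchy–Schwarz gives $\kappa\,\mathbb EB\le C\kappa\varepsilon^{1-1/\beta}\le C\varepsilon^2$. Some realisation does at least as well as the average.

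For the lower bound, let $J=\mathcal E+2\kappa B$. Proposition 4(a) gives the last claim of the theorem, and also $\mathcal E\ge c/D$ and $\mathcal E\ge c/K$. Since $0<\|f_\infty\|_{L^2}\le\sqrt{\mathcal E}+CB$, we have $J\ge c\kappa$. This settles $\beta=1$.

For $\alpha<\beta<1$ we use Proposition 4(b). If $K\mathcal E\le1$ or $B\le1$, it gives $\mathcal E\ge c$, which suffices. Otherwise it gives both $\mathcal EK^\beta\ge c$ and $J^{1-\beta}(J/\kappa)^{2\beta}\ge c$, the latter for $\kappa>0$. These are the two remaining terms of $\Lambda_\beta$. ∎

## 4 XOR vs three clusters

**The XOR mixture.** Take four equally likely means $(\pm m_1,\pm m_2)$ with $m_1,m_2>0$, labelled by the product of the signs. For $m_1=m_2$ this is the mixture of Refinetti et al., up to a rotation. By (3),
$$h(z)=\tanh(m_1z_1)\tanh(m_2z_2).$$
Along every ray all poles are purely imaginary. Hence $\vartheta_*=\pi/2$ and $\alpha=1$ at every snr. Four neurons suffice for the Bayes classification error, but the optimal $\mathsf{pmse}$ keeps improving with the width. For $D\ge K$ it exceeds the Bayes value by $K^{-1+o(1)}$.

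**The three-cluster mixture.** The denominator of (1) vanishes exactly at
$$\mu z=\pm\operatorname{arccosh}(e^{\mu^2/2})+(2n+1)\pi i,\qquad n\in\mathbb Z,$$
and the numerator equals $2$ there. This proves (2). We have $\alpha<1$ precisely when $e^{\mu^2/2}>\cosh\pi$.

Here the noise directions are needed even for classification. With $m=0$, the sign of the output depends only on the sign of $z$, which is independent of the label.

**The role of the bias.** With biases, one can interpolate (1) linearly on a uniform grid of $K-1$ points in $|z|\le\mu+\sqrt{8\log K}$, and extend by constants. This gives the rate $O(K^{-4}\log^2K)$ quoted in Sec. 1.2, at every snr.

**The role of the loss.** For the logistic loss, the optimal output on the three-cluster mixture is the log-odds $\mu^2/2-\log\cosh\mu z$. The excess loss is at most $1/8$ of the squared $L^2$ distance to this function.

The proof of Proposition 5 uses only that the target is even and has the properties (C.1). The log-odds has them in every sector $|\arg\rho|\le\vartheta'<\pi/2$, because $\log\cosh\rho=\rho+\log\frac{1+e^{-2\rho}}2$. The optimal excess logistic loss is therefore $O(K^{-\beta}+D^{-1})$ for every $\beta<1$, at every snr. The slowdown in (2) comes from combining the square loss with the absence of biases.

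**The role of the activation.** Refinetti et al. also use $\operatorname{erf}(\cdot/\sqrt2)$. Averaging such a neuron over the noise merely divides $a_k$ by $\sqrt{1+\tau_k^2}$. By Jensen's inequality, restricting the weights to the span of the means then loses nothing.

**Limitations.** Our bounds identify exponents, but not prefactors or subpolynomial corrections. The constants depend on the mixture, so the asymptotic law need not be visible at the small widths simulated by Refinetti et al. We also do not prove that SGD attains the exponent from an isotropic initialisation.

## A Summary of notations

| Symbol | Meaning |
|---|---|
| $z\in\mathbb R^r$, $\xi\in\mathbb R^d$ | signal and noise coordinates, $D=r+d$ |
| $f_\infty=\ell\cdot z+h$, $h=Y/Z$ | limiting predictor and its even part |
| $\mathcal E$ | excess error (4) |
| $\vartheta_*$, $\alpha$ | pole angle and width exponent |
| $F$, $G$ | collapsed network and its Gaussian average |
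| $B$, $m$ | $\sum_k\lvert v_k\rvert\lvert w_k\rvert$ and number of noise directions |
| $\zeta$, $\varphi$ | standard Gaussian and its density |
| $du$ | surface measure on $S^{r-1}$ (counting measure if $r=1$) |

We use one classical fact (Ransford, 1995, Sec. 4.3). Let $S$ be holomorphic near the closure of a bounded Jordan domain, and let $\varpi_\rho$ be harmonic measure seen from an interior point $\rho$. Then
$$\log|S(\rho)|\le\int\log|S|\,d\varpi_\rho.\tag{A.1}$$

## B Derivation of the lower bounds

### B.1 Proof of Lemma 3

Fix $z$. Let $c_{kn}$ be the coefficients of $b\mapsto v_k(a_k\cdot z+\tau_kb)_+$ in the orthonormal Hermite basis. Then
$$\operatorname{Var}(\phi_\theta\mid z)=\sum_{n\ge1}\sum_{k,l}c_{kn}c_{ln}(e_k\cdot e_l)^n=\sum_{n\ge1}\Big\|\sum_kc_{kn}e_k^{\otimes n}\Big\|^2.$$
For even $n$, view the tensor as the symmetric matrix $\sum_kc_{kn}\,e_k^{\otimes n/2}(e_k^{\otimes n/2})^\top$. It has rank at most $K$ and trace $\sum_kc_{kn}$. Its squared Frobenius norm is therefore at least $(\sum_kc_{kn})^2/K$, which is Vybíral's inequality.

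Drop the odd $n$. The sum of $(\sum_kc_{kn})^2$ over even $n\ge2$ is the variance of the even part in $\zeta$ of $\sum_kv_k(a_k\cdot z+\tau_k\zeta)_+$. This even part differs from $F(z,\zeta)$ by a term that does not depend on $\zeta$. ∎

### B.2 The number of noise directions

The density of $z$ is bounded below on every ball, and taking the even part contracts the $L^2$ norm on a centred ball. So (4) gives, for each fixed $L$,
$$\int_{|z|\le L}\big[(\bar\phi-f_\infty)^2+(G-h)^2+\operatorname{Var}(\phi_\theta\mid z)\big]dz\le C_L\,\mathcal E.\tag{B.1}$$

The network depends on $\xi$ only through a projection $\xi'\sim\mathcal N(0,I_m)$. Homogeneity gives $\lambda\bar\phi(z/\lambda)=\mathbb E\,\phi_\theta(z,\lambda\xi')$. Differentiate at $\lambda=1$, putting the derivative on the Gaussian density on the right. For almost every $z$,
$$|\bar\phi-z\cdot\nabla\bar\phi|=\big|\mathbb E\,\phi_\theta(z,\xi')(|\xi'|^2-m)\big|\le\sqrt{2m\operatorname{Var}(\phi_\theta\mid z)}.$$

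The function $f_\infty-z\cdot\nabla f_\infty=h-z\cdot\nabla h$ is not identically zero. Otherwise $h$ would be homogeneous of degree one and differentiable at $0$, hence linear, and hence zero because it is even. Fix a smooth compactly supported $\Upsilon$ with $\int\Upsilon\,(f_\infty-z\cdot\nabla f_\infty)\,dz=1$. Integration by parts and (B.1) give
$$1=\int\big(\Upsilon+\operatorname{div}(z\Upsilon)\big)(f_\infty-\bar\phi)\,dz+\int\Upsilon\,(\bar\phi-z\cdot\nabla\bar\phi)\,dz\le C\sqrt{(1+m)\mathcal E}.$$
This proves Proposition 4(a). ∎

### B.3 The obstruction created by a pole

Let $\alpha<\beta<1$. Write $G_u(\rho)$ for the holomorphic function (7), and set
$$S_u(\rho)=Z(\rho u)\,G_u(\rho)-Y(\rho u).$$

**The pole keeps $S_u$ from being small.** Since $\vartheta_*<\pi\beta/4$, there is a unit vector $u_0$ such that $h(\rho u_0)$ has a pole $\rho_0$ with $0<\arg\rho_0<\pi\beta/4$. Here we used that poles are not real and come in conjugate pairs. Let $p$ be its order. Choose a circle $\Gamma$ around $\rho_0$ whose closed disc lies in this open sector and contains no other zero of $Z(\rho u_0)$.

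The integral $\oint_\Gamma(\rho-\rho_0)^{p-1}h(\rho u)\,d\rho$ is non-zero at $u=u_0$. By continuity, there is a neighbourhood $\mathcal U$ of $u_0$ in $S^{r-1}$ on which both its modulus and $\min_\Gamma|Z(\rho u)|$ are at least $c$. Since $S_u/Z=G_u-h$ and $G_u$ is holomorphic, we obtain
$$\max_\Gamma|S_u|\ge c\qquad(u\in\mathcal U).\tag{B.2}$$

**Interpolation.** Consider
$$\Omega=\{1/L<|\rho|<L,\ 0<\arg\rho<\pi/4-1/L\},\qquad I=[1/L,L].$$
In the variable $\log\rho$, these domains are rectangles that exhaust a strip of height $\pi/4$. Hence $\varpi_\rho(I)\to1-4\arg\rho/\pi$ uniformly on $\Gamma$ as $L\to\infty$. Fix $L$ so that $\Gamma\subset\Omega$ and $\varpi_\rho(I)\ge1-\beta$ on $\Gamma$. On $I$, the measure $\varpi_\rho$ is dominated by the harmonic measure of the upper half-plane, so its density is at most $C$ for $\rho\in\Gamma$.

Let $X_1$ be the $\varpi_\rho$-average of $|S_u|^2$ over $I$, and let $X_2=\sup_\Omega|S_u|^2\ge X_1$. By (A.1) and Jensen's inequality,
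$$|S_u(\rho)|^2\le X_1^{\varpi_\rho(I)}X_2^{1-\varpi_\rho(I)}\le X_1^{1-\beta}X_2^\beta.$$
Define
$$\epsilon_u=\int_I(G-h)^2(\rho u)\,d\rho,\qquad M_u=1+\sup_\Omega|G_u|^2.$$
The functions $Y(\rho u)$ and $Z(\rho u)$ are bounded on $\Omega$, so $X_1\le C\epsilon_u$ and $X_2\le CM_u$. With (B.2), this gives $\epsilon_u^{1-\beta}M_u^\beta\ge c$ on $\mathcal U$. Hölder's inequality and (B.1) yield
$$c\le\mathcal E^{1-\beta}\Big(\int_{\mathcal U}M_u\,du\Big)^\beta.\tag{B.3}$$

**Size in the sector.** There is $\rho_1>0$ with $\operatorname{Re}\rho^2\ge\rho_1^2$ on $\Omega$. For any real $\rho'\in[\rho_1/2,\rho_1]$, (7) and homogeneity give
$$\sup_\Omega|G_u|\le L^2\int|F(u,b)|\,\varphi(\rho'b)\,db=\frac{L^2}{\rho'^2}\,\mathbb E\,|F(\rho'u,\zeta)|.$$
Since $|F(z,b)|\le B\,|(z,b)|$, it follows that $M_u\le C(1+B^2)$. Alternatively, Lemma 3 gives
$$M_u\le C\big[1+G(\rho'u)^2+K\operatorname{Var}(\phi_\theta\mid z=\rho'u)\big].$$
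Integrating over $\rho'$ and $u$ and using (B.1), we get $\int_{\mathcal U}M_u\,du\le C(1+K\mathcal E)$. Inserting both bounds in (B.3) proves Proposition 4(b). ∎

## C Construction of near-optimal networks

We prove Proposition 5. Choose $a\in(\beta,\alpha)$, set $\vartheta=\pi a/4$, and choose $\vartheta'\in(\vartheta,\pi\alpha/4)$. Thus $\vartheta'<\min(\vartheta_*,\pi/4)$. Fix an integer $n$ with
$$\frac1a+\frac{r+4}{2n}<\frac1\beta,$$
and put $L=\varepsilon^{-1/(2n)}$ and $\delta=\varepsilon^{1/a}$. No constant below depends on $\varepsilon$.

### C.1 The target in a sector

Let $\bar m(z)=\max_j|\mu_j\cdot z|$. Then
$$e^{-\rho\bar m(z)}Z(\rho z)=\frac12\sum_{j,\pm}c_je^{-\rho b_{j\pm}},\qquad b_{j\pm}=\bar m(z)\pm\mu_j\cdot z\ge0,$$
and at least one $b_{j\pm}$ vanishes. For $\rho=1+i\epsilon$, the real part of this sum is at least $\frac12\min_jc_j-e^{-\pi/(2|\epsilon|)}\sum_jc_j$. This is positive for small $|\epsilon|$, uniformly in $z$. By scaling, $\vartheta_*>0$.

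We claim that $\rho\mapsto h(\rho z)$, which is holomorphic for $|\arg\rho|<\vartheta_*$, satisfies
$$|h(\rho z)|\le C(1+|\rho||z|)\quad(|\arg\rho|\le\vartheta'),\qquad|\partial^\iota h(z)|\le C_\iota(1+|z|)\quad(z\in\mathbb R^r)\tag{C.1}$$
for every multi-index $\iota$.

The second bound holds because $h$ is a sum of affine functions multiplied by softmax weights, and all derivatives of these weights are bounded.

For the first bound we may take $|\rho|=1$. Suppose it fails along a sequence $(\rho_i,z_i)$. Pass to a subsequence along which $\rho_i\to\rho_\infty$ and every $b_{j\pm}$ converges in $[0,\infty]$. Then $e^{-\rho\bar m(z_i)}Z(\rho z_i)$ converges locally uniformly on $\operatorname{Re}\rho>0$, and the limit is positive on the real axis.

Choose a circle around $\rho_\infty$, inside $|\arg\rho|<\vartheta_*$, on which the limit has no zero. On this circle $|e^{-\rho\bar m(z_i)}Y(\rho z_i)|\le C(1+|z_i|)$, and therefore $|h(\rho z_i)|\le C(1+|z_i|)$ for large $i$. The maximum principle extends this bound to $\rho_i$, a contradiction.

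**Cut-off.** Let
$$h_L(z)=h(z)\big[1-(1-e^{-|z|^2/L^2})^n\big].$$
Then $|h-h_L|\le C\varepsilon(1+|z|)^{2n+1}$. Since $\vartheta'<\pi/4$, the function $h_L$, continued along rays, satisfies both bounds in (C.1) with an extra factor $e^{-c|\rho z|^2/L^2}$ or $e^{-c|z|^2/L^2}$, respectively.

**Poisson representation.** Define
$$H(z)=\operatorname{Re}\big[e^{-i\vartheta}h_L(e^{i\vartheta}z)\big],\qquad U_sH(z)=e^sH(e^{-s}z),\qquad P(s)=\frac1{2\vartheta\cosh(\pi s/2\vartheta)}.$$
The function $H$ is even, and $|U_sH(z)|\le C(e^s+|z|)$.

For fixed $z$, the function $\Psi(s)=e^sh_L(e^{-s}z)$ is holomorphic on $|\operatorname{Im}s|<\vartheta'$, real on the real axis, and bounded by $C(e^{\operatorname{Re}s}+|z|)$. Apply the residue theorem to $\Psi(s)/\sinh(\pi s/2\vartheta)$ on the strip $|\operatorname{Im}s|\le\vartheta$. The vertical sides do not contribute, since $\pi/2\vartheta>2$. We obtain
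$$h_L(z)=\int P(s)\,U_sH(z)\,ds.\tag{C.2}$$
The same computation for $\Psi(s)=e^{ps}$ gives $\int P(s)e^{ps}ds=1/\cos(\vartheta p)$ for $|\operatorname{Re}p|\le2$.

### C.2 A network with biases for $H$

**Fourier decay.** Fix $|\iota|\le3$, an integer $j\ge1$ and a vector $q$ with $|q|\le1$. Let $\mathsf D_q^j$ be the $j$-th finite difference in $z$ with step $q$. The function
$$\rho\mapsto\mathsf D_q^j\big[z^\iota h_L(\rho z)\big]$$
is holomorphic near the set $\{1/2\le|\rho|\le2,\ 0\le\arg\rho\le\vartheta'\}$. There it is bounded by $M(z)=C_j(1+|z|)^4e^{-c|z|^2/L^2}$. On the real side of this set it is bounded by $|q|^jM(z)$.

Let $\varpi_0>0$ be the harmonic measure of the real side seen from $e^{i\vartheta}$. By (A.1),
$$\big|\mathsf D_q^j[z^\iota H](z)\big|\le|q|^{j\varpi_0}M(z).$$
With $j=1$ and $\iota=0$, this shows that $H$ is continuous. Now fix $j$ with $j\varpi_0\ge r+3$. At a frequency $\nu$ with $|\nu|\ge\pi$, the step $q=\pi\nu/|\nu|^2$ makes $\mathsf D_q^j$ act as multiplication by $(-2)^j$. Since $\int M\le CL^{r+4}$, and $|z^\iota H|\le M$ handles small $\nu$, we get
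$$|\partial^\iota\hat H(\nu)|\le CL^{r+4}(1+|\nu|)^{-r-3}\qquad(|\iota|\le3).$$

**Ridge decomposition.** With a suitable normalisation of $\hat H$, Fourier inversion in polar coordinates reads
$$H(z)=\int_{S^{r-1}}\psi_u(u\cdot z)\,du,\qquad\psi_u(b)=\int_0^\infty\hat H(\lambda u)\,\lambda^{r-1}\cos(\lambda b)\,d\lambda.$$
Thus $\psi_u''(b)=-\int_0^\infty Q(\lambda)\cos(\lambda b)\,d\lambda$ with $Q(\lambda)=\hat H(\lambda u)\lambda^{r+1}$. The function $Q$ and its first three derivatives are bounded by $CL^{r+4}(1+\lambda)^{-2}$, and $Q'(0)=0$. Three integrations by parts therefore give
$$|\psi_u''(b)|\le CL^{r+4}(1+|b|)^{-3}.\tag{C.3}$$
By the Riemann–Lebesgue lemma, $\psi_u$ and $\psi_u'$ vanish at infinity. Integrating $\psi_u''$ twice and using that it is even, we find $\psi_u(b')=\int(b'+b)_+\psi_u''(b)\,db$. Hence
$$U_sH(z)=\iint(u\cdot z+e^sb)_+\,\psi_u''(b)\,db\,du.\tag{C.4}$$

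### C.3 Replacing the biases by noise

**Deconvolution.** Let $\chi$ be the density of $\log|\zeta|$. For $\operatorname{Re}p>-1$,
$$\mathsf m(p)\equiv\int\chi(s)e^{ps}ds=\mathbb E\,|\zeta|^p=\frac{2^{p/2}}{\sqrt\pi}\,\Gamma\Big(\frac{1+p}2\Big).$$
Work on the strip $-3/4\le\operatorname{Re}p\le7/4$, and write $X=e^{\pi|\operatorname{Im}p|/4}$. Stirling's formula and the identity $\operatorname{Re}\cos p=\cos(\operatorname{Re}p)\cosh(\operatorname{Im}p)$ give
$$|\mathsf m(p)|\ge\frac c{X(1+\log X)},\qquad|\cos\vartheta p|\ge cX^a,\qquad\big|1+\delta\cos\tfrac{\pi p}4\big|\ge c(1+\delta X).$$
The functions
$$\hat A(p)=\frac1{\mathsf m(p)\cos(\vartheta p)\,(1+\delta\cos\frac{\pi p}4)},\qquad\hat R(p)=\frac{\delta\cos\frac{\pi p}4}{\cos(\vartheta p)\,(1+\delta\cos\frac{\pi p}4)}$$
are therefore holomorphic on the strip and decay exponentially. Since $0<a<1$, their $L^1$ norms on vertical lines are at most $C\delta^{a-1}\log(2/\delta)$ and $C\delta^a$, respectively.

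Define the real function $A(s)=\frac1{2\pi i}\int\hat A(p)e^{-ps}dp$ along any vertical line in the strip, and define $R$ in the same way. Use the left edge of the strip for $s<0$ and the right edge for $s>0$. In the norm $\|A\|_*=\int|A(s)|(e^{-s/2}+e^{3s/2})\,ds$, this gives
$$\|A\|_*\le C\varepsilon^{1-1/a}\log(2/\varepsilon),\qquad\|R\|_*\le C\varepsilon.\tag{C.5}$$
Comparing transforms on the imaginary axis shows that $P=A*\chi+R$.

**The infinite network.** Put
$$\Xi(u,\tau)=\int A(s)\,e^{-s}\psi_u''(e^{-s}\tau)\,ds,\qquad g_0(z)=\iint\Xi(u,\tau)\,\mathbb E\,(u\cdot z+\tau\zeta)_+\,d\tau\,du.$$
The integrals defining $g_0$ converge absolutely by (C.3) and (C.5). Substitute $\tau=e^sb$. Since $\psi_u''$ is even, $\zeta$ may be replaced by $|\zeta|$. Then (C.4) and (C.2) give
$$g_0=\int A(s)\,\mathbb E\,U_{s+\log|\zeta|}H\,ds=\int(A*\chi)(s)\,U_sH\,ds=h_L-\int R(s)\,U_sH\,ds.$$
Therefore $|g_0-h|\le C\varepsilon(1+|z|)^{2n+1}$. By Minkowski's inequality and (C.3),
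$$\big\|(1+\tau^2)\,\Xi(u,\tau)\big\|_{L^2(d\tau)}\le\int|A(s)|\,e^{-s/2}\big\|(1+e^{2s}b^2)\psi_u''\big\|_{L^2(db)}\,ds\le CL^{r+4}\|A\|_*.$$
By the choice of $n$, the right-hand side is at most $C\varepsilon^{1-1/\beta}$.

Let $(u,\omega)$ be distributed as in (6), and define
$$\Theta(u,\omega)=\pi|S^{r-1}|\,\frac{\Xi(u,\tan\omega)}{\cos^3\omega}+\pi r\,\ell\cdot u,\qquad g(z)=\mathbb E\big[\Theta(u,\omega)(\cos\omega\;u\cdot z+\sin\omega\;\zeta)_+\big].$$
With $\tau=\tan\omega$, the first term of $\Theta$ contributes $g_0$. The second contributes $\ell\cdot z$, because $\mathbb E\cos\omega=2/\pi$ and the absolute-value half of the ReLU cancels under $(u,\zeta)\mapsto(-u,-\zeta)$. We conclude that
$$|g(z)-f_\infty(z)|\le C\varepsilon(1+|z|)^{2n+1},\qquad\mathbb E\,\Theta^2\le C\varepsilon^{2-2/\beta}.\tag{C.6}$$

### C.4 Finite width and finite dimension

Take $v_k^*=\Theta(u_k,\omega_k)/K$. The bound on $\mathbb E|v^*|^2$ follows from (C.6).

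Fix $x$ and let $\lambda=|\xi|/\sqrt d$, so that $n_k\cdot\xi\sim\mathcal N(0,\lambda^2)$. Over the draw of the neurons, the output has mean $\lambda g(z/\lambda)$ and variance at most $(|z|^2+\lambda^2)\,\mathbb E\Theta^2/K$. By (C.6), and by (C.1) applied to the derivative of $\lambda\mapsto\lambda h(z/\lambda)$,
$$|\lambda g(z/\lambda)-f_\infty(z)|\le C\varepsilon\lambda(1+|z|/\lambda)^{2n+1}+C|\lambda-1|(1+|z|)^2(1+1/\lambda)^2.$$
Square this and average over $x$. The variable $\lambda$ is independent of $z$. For $d\ge d_0(n)$, all the positive and negative moments of $\lambda$ that occur are bounded, and
$$\mathbb E(\lambda-1)^4\le\mathbb E(\lambda^2-1)^4\le C/d^2.$$
So the average is at most $C(\varepsilon^2+1/d)$. Adding the variance and using (4) proves Proposition 5. ∎

## D Analysis of training

Take $v^*$ from Proposition 5 with $\varepsilon^2=K^{-\beta}$. For $d\ge d_0$,
$$\mathbb E\big[\mathcal E(v^*,W^\circ)+|v^*|^2\big]\le C(K^{-\beta}+D^{-1}).\tag{D.1}$$
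Since $\mathbb E(w\cdot x)^2\le C|w|^2$ and the ReLU is 1-Lipschitz, every $W$ satisfies
$$\mathcal E(v^*,W)\le2\,\mathcal E(v^*,W^\circ)+C|v^*|^2\|W-W^\circ\|_F^2.\tag{D.2}$$
The main task is to show that the first layer moves by $O(1)$ in Frobenius norm, uniformly in $K$.

**Online SGD: pathwise bounds.** Let $\gamma=\eta/D$ and $T=\gamma N\in[\eta t,\eta t+\eta]$. Let $\Phi_i\in\mathbb R^K$ be the vector of hidden activations on sample $i$. For any $v'\in\mathbb R^K$, set $\Delta_i'=v'\cdot\Phi_i-y_i$. Expanding the square and using $-2\Delta_i(\Delta_i-\Delta_i')\le\Delta_i'^2-\Delta_i^2$ gives
$$|v^{(i+1)}-v'|^2\le|v^{(i)}-v'|^2+\gamma(\Delta_i'^2-\Delta_i^2)+\gamma^2\Delta_i^2|\Phi_i|^2.\tag{D.3}$$

Call sample $i$ *good* if $|x_i|^2\le2D$ and $\gamma|W^{(i)}x_i|^2\le1/2$. Let $I_i$ be the indicator that $\|W^{(0)}\|_F^2\le9K$ and that samples $0,\dots,i-1$ are good. On $\{I_i=1\}$ with $i\le N$, (D.3) with $v'=0$ yields
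$$|v^{(i)}|^2+\frac\gamma2\sum_{j<i}\Delta_j^2\le T.$$
The first-order terms cancel in the increment of $\|W\|_F^2-|v|^2$, so this increment is at most $\gamma^2\Delta_j^2|v^{(j)}|^2|x_j|^2$. On the same event, therefore,
$$\|W^{(i)}\|_F^2\le9K+T+4\eta T^2.$$
By Gaussian tail bounds, the next sample is then bad with conditional probability at most $C_Ke^{-c_KD}$. Also $\mathbb P(I_0=1)\to1$. Hence $\mathbb P(I_N=1)\to1$ as $D\to\infty$ at fixed $K$.

**Online SGD: averaged bounds.** Let $\mathbb E_0$ be the expectation given the initialisation. Multiply (D.3) by $I_i$, which depends only on the past, and sum over $i$. For any $v'$ determined by the initialisation,
$$\gamma\sum_{i<N}\mathbb E_0\,I_i\big[\mathsf{pmse}(\theta^{(i)})-\mathsf{pmse}(v',W^{(i)})\big]\le|v'|^2+C_K/D.\tag{D.4}$$
With $v'=0$ and $D$ large, this gives $\gamma\sum_{i<N}\mathbb E_0I_i\,\mathsf{pmse}(\theta^{(i)})\le T+1$.

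Given the past, on $\{I_i=1\}$, the increment of $W$ has two properties.

- Its mean has Frobenius norm at most $C\gamma\sqrt{T\,\mathsf{pmse}(\theta^{(i)})}$, by Cauchy–Schwarz in each direction.
- Its second moment is at most $\gamma^2T\,(2D\,\mathsf{pmse}(\theta^{(i)})+1)$ for $D\ge D_0(K)$, by splitting according to whether $|x_i|^2\le2D$.

Decompose $\sum_{j<i}I_j(W^{(j+1)}-W^{(j)})$ into its drift and a martingale. Apply Cauchy–Schwarz to the drift and orthogonality to the martingale. Since $\gamma D=\eta$, we obtain
$$\mathbb E_0\,I_i\|W^{(i)}-W^{(0)}\|_F^2\le C,$$
with $C$ independent of $K$. Now take $v'=v^*$ in (D.4), and use (D.2), $\|W^{(0)}-W^\circ\|_F\le1$ and (D.1):
$$\mathbb E\,\frac1N\sum_{i<N}I_i\,\mathcal E(\theta^{(i)})\le CK^{-\beta}+C_K/D.$$
Markov's inequality and $\mathbb P(I_N=1)\to1$ prove Theorem 2(a). ∎

**Gradient flow.** The loss is $C^1$ wherever all $w_k\ne0$. The flow stays in this set, because $|w_k|^2-v_k^2$ is conserved. Along any solution the loss decreases from its initial value $1$, which settles the case $d<d_0$.

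The analogue of (D.3) is
$$\frac d{dT}|v-v'|^2\le\mathsf{pmse}(v',W)-\mathsf{pmse}(v,W).$$
With $v'=0$, it gives $|v|\le1$ for $T\le1$. Hence $\|\dot W\|_F\le C$ and $\|W-W^\circ\|_F\le C$ on this interval. With $v'=v^*$, monotonicity of the loss and (D.2) give, for all $T\ge1$,
$$\mathcal E(\theta(T))\le\int_0^1\mathcal E(\theta(T'))\,dT'\le2\,\mathcal E(v^*,W^\circ)+C|v^*|^2.$$
Theorem 2(b) follows from (D.1). ∎

**Estimating the span of the means.** The span of the means is the top $r$-dimensional eigenspace of $\mathbb E\,xx^\top=I+\sum_j\mathcal P_j\mu_j\mu_j^\top$, and the spectral gap does not depend on $D$. With $C'KD$ further inputs, the empirical second-moment matrix has operator-norm error at most $C/\sqrt{C'K}$, with probability tending to one (Vershynin, 2018, Sec. 4.7).

For $C'$ large, the Davis–Kahan theorem then gives a rotation $O$ with $\|O-I\|\le1/(2\sqrt K)$ that maps the true span to the estimated one. Drawing (6) relative to the estimated span gives the law of $W^\circ O^\top$. This matrix is within Frobenius distance $1$ of $W^\circ$ whenever $\|W^\circ\|_F^2\le4K$, an event of probability tending to one. So Theorem 2(a) applies to this initialisation.
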